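# How Happy Can r Points Make Everyone? Exact Bounds for Average and Randomized Regret Minimizing Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

A regret minimizing set represents a $d$-dimensional database by $r$ of its points. A user's happiness ratio is her best score in the set divided by her best score in the database. Luenam, Chen and Wong showed that the minimum happiness is NP-hard to approximate within any factor when $d$ is unbounded, while the average happiness has a $(1-1/e)$-approximation. We ask how much happiness is available in the first place.

Let $H(r,d)$ be the average happiness that $r$ points can guarantee for every non-negative database and every distribution of non-negative linear utilities. We prove that $H(r,d)=r/d$ exactly for all $r\le 2\sqrt d-50$. Growth then stalls: $H(r,d)=(1+o(1))\min\{r/d,\,2/\sqrt d\}$ for all $r=o(d)$, and this formula fails once $r$ is a large multiple of $d$. The value $r/d$ is delivered in expectation to every individual user by one random ranking, which needs no information about the distribution. This guarantee extends to any non-negative utilities that span a space of dimension $d$.

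Randomization also removes the inapproximability. For linear utilities, fixed $k$ and unbounded $d$, the best minimum expected $k$-happiness of a random $r$-point set can be approximated within $1-1/e$. No better constant is possible unless P = NP.

## 1 Introduction

A system that displays a few records from a large database has to serve users whose preferences it does not know. The Regret Minimizing Set (RMS) query [19] selects the $r$ records that are best for the worst-served linear utility function. The $k$-RMS query [7] measures the selection against each user's $k$-th best record. The Average Regret Minimizing Set (ARMS) query [24] replaces the worst user by a user drawn from a given distribution.

Luenam, Chen and Wong [17] studied these queries through the happiness ratio, which is one minus the regret ratio. In unbounded dimension they found that $k$-RMS has no finite approximation factor unless P = NP, whereas a fast greedy algorithm approximates ARMS within $1-1/e$.

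Their hard instances lie in the range $r<d$. This range is natural, since a page shows perhaps twenty products and each may have hundreds of features. Here every set may leave some user with happiness zero, and the worst-case bounds for RMS say nothing. The guarantee for ARMS still applies, but it needs the distribution of users, and it is relative to an optimum of unknown size.

In this paper, we determine that optimum in the worst case. We do so by studying *lotteries*, that is, random sets of $r$ points. Our contributions are as follows.

1. We show that the worst-case average happiness for linear utilities is exactly $r/d$ for $r\le\max\{\sqrt d-1,\ 2\sqrt d-50\}$. When $d$ is the square of a prime power $Q\ge4$, it is strictly smaller for $r\ge 2\sqrt d+3$. It stays at $(2+o(1))/\sqrt d$ for $2\sqrt d\le r=o(d)$, and it leaves this plateau at $r=\Theta(d)$ (Theorem 3.1).

2. We construct one random ranking whose first $r$ points give every user expected happiness at least $r/d$, simultaneously for all $r$ in the exact range. The utilities need only be non-negative and of rank at most $d$ (Theorem 4.1). In the worst case, a lottery over $2\sqrt d$ points asymptotically matches a fixed set of any size $o(d^{3/2})$ (Theorem 4.3).

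3. We show that the greedy ARMS algorithm of [17] achieves $(1-o(1))\min\{r/d,2/\sqrt d\}$ as $d\to\infty$. Its worst case is therefore asymptotically optimal for $r=o(d)$ (Theorem 5.1).

4. For linear utilities, every fixed $k$ and unbounded $d$, we show that the lottery version of $k$-RMS has approximation threshold exactly $1-1/e$, unless P = NP (Theorems 5.2 and 5.3).

Section 2 reviews related work. Section 3 gives the definitions, the main theorem and the upper bounds. Section 4 proves the lower bounds. Section 5 treats approximation algorithms and hardness, and Section 6 concludes.

## 2 Related Work

### 2.1 RMS Problems

**Bounds in fixed dimension.** Cube [19], Sphere [23] and $\varepsilon$-kernels [1] give worst-case regret bounds, and the optimal rate for fixed $d$ is $\Theta(r^{-2/(d-1)})$. The bounds for Cube and Sphere require $r\ge d$, and they promise happiness of order only $1/d$ until $r$ is exponential in $d$. Recent work on high-dimensional data [16] questions the user and assumes that she cares about few attributes.

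**Bounds in high dimension.** For fixed sets of size at least a large multiple of $d$, the order $1/\sqrt d$ is known from convex geometry. It follows from John's ellipsoid and spectral sparsification [4]; see Barvinok [3], who also treats much larger sets. The same order arises in sketching valuations [2]. Our contribution concerns the range $r<d$ and the exact constants.

### 2.2 Average Regret Minimizing Sets

ARMS was introduced by Zeighami and Wong [24]. The greedy $(1-1/e)$-approximation for average happiness appears in [22] and, with running time $O(drNn)$ on $N$ sampled utilities, in [17]. We know of no earlier tight distribution-free bound for $1<r<d$.

### 2.3 Randomized Selection

Lotteries over single solutions have been used for minmax regret [18]. For an explicit list of submodular objectives, lotteries with ratio arbitrarily close to $1-1/e$ are known [6, 15]. Theorem 5.2 extends this to the continuum of linear users, using approximate separation as in [5]. A curve of the same order as ours occurs in a different model, the distortion of randomized committee elections [8].

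Our ranking combines D-optimal designs [14] with determinantal sampling [11]. These tools have been combined before in experimental design [21]. The new steps are the hitting inequality of Lemma 4.2 and its use to obtain exact bounds on an expected maximum.

## 3 Lotteries and Worst-Case Happiness

### 3.1 Problem Definition

A database $D$ consists of $n$ points of $[0,1]^d$, with repetitions allowed. As in [17], each coordinate equals 1 at some point, and $p^j$ is the $j$-th coordinate of $p$.

**Definition 1.** A *utility* is a function $f:D\to[0,1]$ with maximum 1. For $R\subseteq D$, let $happ(R,f)=\max_{p\in R}f(p)$, which is 0 if $R$ is empty. A family $F$ of utilities has *rank at most $d$* if its linear span has dimension at most $d$.

Scaling a user's best score to 1 does not change her happiness ratio. The *linear utilities* are those of the form $f(p)=\mathbf w\cdot p$ with $\mathbf w\ge0$. They have rank at most $d$.

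**Definition 2.** For a distribution $\Theta$ on $F$, let $ahr(R)=\mathbb E_{f\sim\Theta}\,happ(R,f)$.

**Definition 3.** An *$r$-lottery* is a distribution on sets $R\subseteq D$ with $|R|\le r$. Its *value* is $\inf_{f\in F}\mathbb E\,happ(R,f)$.

There are finitely many sets $R$, so the minimax theorem gives

$$\max_{r\text{-lotteries}}\ \inf_{f\in F}\ \mathbb E\,happ(R,f)\;=\;\inf_\Theta\ \max_{|R|\le r}\ ahr(R), \tag{1}$$

and finitely supported $\Theta$ suffice. Thus the best lottery solves ARMS for the worst distribution.

**Definition 4.** $H(r,d)$ is the infimum of (1) over all $d$-dimensional databases, where $F$ is the family of linear utilities.

**Example.** Let $D=\{e_1,\dots,e_d\}$ and $r<d$. Every $r$-point set omits some $e_j$, and the user $\mathbf w=e_j$ then has happiness 0. A uniformly random $r$-point set gives every user at least $r/d$ in expectation.

Our main result says that this example is the worst one until $r$ is about $2\sqrt d$. Put

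$$r_0(d)=\max\{\sqrt d-1,\ 2\sqrt d-50\}.$$

**Theorem 3.1.**

* (a) $H(r,d)=r/d$ for $1\le r\le r_0(d)$.
* (b) If $d=Q^2$ for a prime power $Q\ge4$, then $H(r,d)<r/d$ for all $r\ge2\sqrt d+3$.
* (c) If $d\to\infty$ and $r=o(d)$, then $H(r,d)=(1+o(1))\min\{r/d,\ 2/\sqrt d\}$.
* (d) There is a constant $C$ such that $H(r,d)\ge2.1/\sqrt d$ whenever $d\ge C$ and $r\ge Cd$.
* (e) For each fixed $a$, $H(r,d)=\Theta(1/\sqrt d)$ throughout $\sqrt d\le r\le d^a$.

The *$k$-happiness* $khapp(R,\mathbf w)$ is the best score in $R$ divided by the $k$-th best score in $D$, capped at 1. We take it to be 1 if the denominator is 0. Theorem 3.1 holds unchanged for $k$-happiness. Indeed, $k$-happiness is never smaller than happiness, and the two agree when every point is repeated $k$ times.

### 3.2 Upper Bounds

The second construction below is the classical set system of Kautz and Singleton [12].

**Lemma 3.1.** $H(r,d)\le r/d$. Moreover, if $Q$ is a prime power, $Q^2\le d$ and $1\le j<Q$, then

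$$H(r,d)\le \frac jQ+\frac r{Q^{j+1}}.$$

*Proof.* For the first bound, take the Example with $\mathbf w$ uniform on $e_1,\dots,e_d$.

For the second, index $Q^2$ coordinates by $\mathbb F_Q^2$. For each polynomial of degree at most $j$, create a point and a weight vector, both equal to the indicator of its graph. Any remaining coordinates are 1 in all points and 0 in all weight vectors. Let $\Theta$ be uniform on these $Q^{j+1}$ users.

Each user scores $Q$ on her own point and at most $j$ on any other. At most $r$ users find their own point in $R$. ∎

*Proof of Theorem 3.1, given Theorems 4.1 and 4.2 below.* Part (a) follows from Lemma 3.1 and Theorem 4.1 with $\varepsilon=0$.

For (b), take $j=2$. The inequality $2/Q+r/Q^3<r/Q^2$ is equivalent to $r>2Q+2+2/(Q-1)$.

The lower bounds in (c) and (e) follow from (a), since $H$ is non-decreasing in $r$. For the upper bounds, let $Q$ be the largest prime at most $\sqrt d$, so that $Q=(1-o(1))\sqrt d$. Apply Lemma 3.1 with $j=2$ for (c) and with $j=\lceil2a\rceil+1$ for (e).

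Part (d) is Theorem 4.2. ∎

## 4 An Optimal Random Ranking

**Theorem 4.1.** Let $F$ be a family of utilities of rank at most $d$ on a finite set $D$, and let $0\le\varepsilon<1$. There is a random ordering of $D$ whose prefixes $R_1\subseteq R_2\subseteq\cdots$, with $|R_r|\le r$, satisfy

$$\mathbb E\,happ(R_r,f)\ge(1-\varepsilon)\,\frac rd\qquad\text{for all }f\in F\text{ and }1\le r\le r_0(d).$$

There is also a random ordering that achieves $(1-\varepsilon)r/(d+1)$ for all $r\le2\sqrt d-6$. For linear utilities and $\varepsilon>0$, both can be sampled with $\mathrm{poly}(n,d,1/\varepsilon)$ arithmetic operations.

The idea is to weight the points so that every utility has second moment at least about $1/d$. A user may owe this moment to rare scores near 1, and then each sampled point is worth $1/d$ to her. She may instead owe it to frequent small scores, and then she quickly reaches about $1/\sqrt d$. Centering the scores doubles the second bound. Lemma 4.2 handles all mixtures of the two cases without losing anything in the first.

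### 4.1 Frames and Volume Rankings

**Definition 5.** Let $L$ be an $m$-dimensional space of real functions on $D$. An *$\varepsilon$-frame* for $L$ consists of vectors $v_p\in\mathbb R^m$ and weights $c_p\ge0$, for $p\in D$, such that $L$ is the set of functions $p\mapsto\langle a,v_p\rangle$ and

$$|v_p|\le1\ \text{ for all }p,\qquad\sum_pc_pv_pv_p^{\mathsf T}=I,\qquad\sum_pc_p\le m+\varepsilon .$$

Taking traces gives the first inequality below. The second holds for every $g=\langle a,v_\cdot\rangle\in L$:

$$\sum_pc_p(1-|v_p|^2)\le\varepsilon,\qquad\quad\sum_pc_p\,g(p)^2=|a|^2\ge\max_pg(p)^2. \tag{2}$$

**Lemma 4.1** ([14, 13]). Every $L$ has a 0-frame. For $\varepsilon>0$, an $\varepsilon$-frame can be computed from a basis of $L$ in $\mathrm{poly}(n,m,1/\varepsilon)$ operations.

*Proof.* Let $\phi(p)\in\mathbb R^m$ list the values of the basis at $p$. Choose a distribution $\mu$ on $D$ that maximizes $\log\det\Sigma$, where $\Sigma=\mathbb E_\mu\,\phi\phi^{\mathsf T}$. The derivative towards the point mass at $p$ is non-positive, so $\phi(p)^{\mathsf T}\Sigma^{-1}\phi(p)\le m$. Khachiyan's algorithm [13] achieves this inequality with $m+\varepsilon$ in place of $m$. Set $c_p=(m+\varepsilon)\mu_p$ and $v_p=((m+\varepsilon)\Sigma)^{-1/2}\phi(p)$. ∎

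> **Algorithm 1: Volume Ranking**
>
> **Input:** an $\varepsilon$-frame $(v_p,c_p)_{p\in D}$ in $\mathbb R^m$.
>
> **Output:** a random ordering of $D$.
>
> 1. Draw an $m$-point set $S$ with probability $\det\big(\sum_{p\in S}c_pv_pv_p^{\mathsf T}\big)$.
> 2. List $S$ in uniformly random order, followed by the other points.

By the Cauchy–Binet formula, these probabilities sum to $\det I=1$. Step 1 samples a determinantal projection process, which takes polynomially many operations [11].

### 4.2 The Happiness of a Prefix

In this subsection, $R$ is the set of the first $s$ points of Algorithm 1, and $\rho\in(0,1)$ is any number with $\rho\le s/m$. Fix a utility $f\in L$ and a point $p^*$ with $f(p^*)=1$. Write

$$f(p)=\lambda y_p,\qquad y_p=\langle u,v_p\rangle,\qquad|u|=1,\quad\lambda>0,\qquad B=\sum_pc_py_p .$$

Then $0\le y_p\le|v_p|$ and $\langle u,v_{p^*}\rangle=1/\lambda$, so $\lambda\ge1$. Also $\sum_p c_py_p^2=1$, so $B>0$.

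**Lemma 4.2.** For $A\subseteq D$, let $x=\rho\sum_{p\in A}c_p|v_p|^2$ and $z=\rho\sum_{p\in A}c_p|v_p|y_p$. Then

$$\Pr[R\cap A\ne\emptyset]\ge\frac x{1+x}\qquad\text{and}\qquad\Pr[R\cap A\ne\emptyset]\ge\min\{z,1-\rho\}.$$

*Proof.* Condition on $S$ and put $N=|S\cap A|$. If $s\le m$, then $R$ misses $A$ with probability

$$\prod_{i=0}^{N-1}\Big(1-\frac s{m-i}\Big)_+\le(1-\rho)^N.$$

The bound $(1-\rho)^N$ also holds if $s>m$, since then $S\subseteq R$. Let $M=\sum_{p\in A}c_pv_pv_p^{\mathsf T}$. Applying Cauchy–Binet with the weights in $A$ multiplied by $1-\rho$ gives

$$\Pr[R\cap A=\emptyset]\le\mathbb E(1-\rho)^N=\det(I-\rho M).$$

The eigenvalues $x_1\ge\dots\ge x_m$ of $\rho M$ lie in $[0,\rho]$ and sum to $x$. Moreover $x_1\ge a$, where $a=\rho\,u^{\mathsf T}Mu=\rho\sum_{p\in A}c_py_p^2$. Since $\prod_{i\ge2}(1-x_i)\le1/(1+x-x_1)$,

$$\Pr[R\cap A\neq\emptyset]\ \ge\ \frac x{1+x-x_1}\ \ge\ \frac x{1+x-a}. \tag{3}$$

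This proves the first claim.

The right side of (3) increases with $x$. We have $x\ge a$, and $z^2\le ax$ by Cauchy–Schwarz. Let $z'=\min\{z,1-\rho\}$, so that $z'\le 1-a$. If $z'\le a$, then (3) is at least $a\ge z'$. Otherwise $a>0$ and $x\ge z'^2/a$, so (3) is at least $z'^2/(a+z'^2-a^2)$. This is at least $z'$, because

$$a+z'^2-a^2-z'=(z'-a)(z'+a-1)\le0 .\qquad∎$$

**Lemma 4.3.** Let $\gamma=\min\{\rho,(1-\rho)/B\}$. For every $t_0\ge0$,

$$\mathbb E\max\{t_0,happ(R,f)\}\ge(1-\gamma B)\,t_0+(1-\varepsilon)\gamma\lambda. \tag{4}$$

In particular, $\mathbb E\,happ(R,f)\ge(1-\varepsilon)\rho$ whenever $\rho(1+B/\lambda)\le1$.

*Proof.* Let $W(t)=\sum_{f(p)>t}c_p|v_p|y_p$, which is at most $B$. By Lemma 4.2,

$$\Pr[happ(R,f)>t]\ge\min\{\rho W(t),1-\rho\}\ge\gamma W(t).$$

By (2),

$$\int_0^\infty W(t)\,dt=\lambda\sum_pc_p|v_p|y_p^2\ge\lambda\Big(1-\sum_pc_p(1-|v_p|^2)\Big)\ge(1-\varepsilon)\lambda .$$

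Hence the left side of (4) is at least $t_0+\gamma\int_{t_0}^\infty W\ge t_0+\gamma\big((1-\varepsilon)\lambda-t_0B\big)$.

For the last claim, take $t_0=0$. Under its hypothesis, both $\rho\lambda$ and $(1-\rho)\lambda/B$ are at least $\rho$. ∎

It remains to bound $B/\lambda$. For any vectors $a$ and $b$, the vector $2\langle u,b\rangle u-b$ has length $|b|$. Taking its inner product with $a$ gives

$$\langle u,a\rangle\langle u,b\rangle\le\tfrac12\big(|a||b|+\langle a,b\rangle\big). \tag{5}$$

**Lemma 4.4.** Suppose that $L$ contains the constant functions and $m\le d+1$. Then, for every $\nu\ge0$,

$$\frac B\lambda\le\frac{\sqrt{d+2}+1}2\qquad\text{and}\qquad\lambda-\nu B\ge1-\nu-\frac{\nu^2(d+2)}2 .$$

*Proof.* Choose $b$ with $\langle b,v_p\rangle=1$ for all $p$. Then

$$B=\sum_pc_p\langle u,v_p\rangle\langle b,v_p\rangle=\langle u,b\rangle,\qquad|b|^2=\sum_pc_p\le d+2.$$

Since $B/\lambda=\langle u,b\rangle\langle u,v_{p^*}\rangle$, the first claim follows from (5). For the second, $\lambda\ge2-1/\lambda$ gives

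$$\lambda-\nu B\ge2-\langle u,\,v_{p^*}+\nu b\rangle\ge2-\sqrt{1+2\nu+\nu^2|b|^2}.$$

Now use $\sqrt{1+t}\le1+t/2$. ∎

### 4.3 Proof of Theorem 4.1

Let $L_0$ be the span of $F$, and let $L_1$ be the span of $F$ and the constants. Their dimensions are at most $d$ and $d+1$.

**The range $r\le\sqrt d-1$.** Run Algorithm 1 on $L_0$ and take $\rho=r/d$. By Cauchy–Schwarz, $B/\lambda\le B\le\sqrt{d+1}$. Hence $\rho(1+B/\lambda)\le1$, and Lemma 4.3 applies. This proves the first claim whenever $r_0(d)=\sqrt d-1$.

**The bound $r/(d+1)$.** Run Algorithm 1 on $L_1$ and take $\rho=r/(d+1)$. For $r\le2\sqrt d-6$, Lemma 4.4 gives

$$\rho(1+B/\lambda)\le\frac{(\sqrt d-3)(\sqrt{d+2}+3)}{d+1}\le1,$$

so Lemma 4.3 applies again.

**The range $r\le2\sqrt d-50$.** Adding the constants doubles the range but costs one dimension. We show that either a good first point repays this cost, or $L_0$ already contains a function close enough to a constant. We may assume $d>625$. Put

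$$\eta=5/\sqrt d\le1/5,\qquad\nu=(1+\eta)/d.$$

*Case 1: some 1-lottery has value at least $\nu$.* Draw the first point from that lottery. Follow it by an independent run of Algorithm 1 on $L_1$, skipping the repeated point.

The claim is clear for $r=1$. For $r\ge2$, use Lemma 4.3 with $s=r-1$ and $\rho=(r-1)/(d+1)\le r/d$. If $\gamma=(1-\rho)/B$, then (4) with $t_0=0$ and Lemma 4.4 give

$$\mathbb E\,happ(R_r,f)\ge(1-\varepsilon)\frac{2(1-r/d)}{\sqrt{d+2}+1}\ge(1-\varepsilon)\frac rd,$$

because $r(\sqrt{d+2}+3)\le2d$.

Otherwise $\gamma=\rho$. Apply (4) with $t_0$ equal to the score of the first point, whose mean is at least $\nu$. Since $1-\gamma B\ge0$,

$$\frac{\mathbb E\,happ(R_r,f)}{1-\varepsilon}\ge\nu+\rho(\lambda-\nu B)\ge\nu+\rho\Big(1-\nu-\frac{\nu^2(d+2)}2\Big).$$

As $r/d=1/d+\rho+\rho/d$, the right side is at least $r/d$ provided that

$$\rho\,\Big(2+\eta+(1+\eta)^2\big(\tfrac12+\tfrac1d\big)\Big)\le\eta .$$

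The bracket is at most $\frac52(1+\eta)$, and $\rho\le(2\sqrt d-50)/d=\frac25\eta(1-5\eta)$. So the condition holds.

*Case 2: every 1-lottery has value less than $\nu$.* By (1), some convex combination $\bar f$ of utilities in $F$ is at most $\nu$ at every point. Let $\ell=\bar f/\nu$, so that $\ell\in L_0$ and $0\le\ell\le1$. Run Algorithm 1 on $L_0$ and take $\rho=r/d\le2/\sqrt d$.

By (2), every utility in $F$ satisfies $\sum_pc_pf(p)\ge\sum_pc_pf(p)^2\ge1$. Hence $\sum_pc_p\ell(p)\ge1/\nu$. The weights $c'_p=c_p(1-\ell(p))$ therefore satisfy

$$\sum_pc'_p\le d+1-\frac d{1+\eta}=5\sqrt d+1-\frac{25}{1+\eta}\le5\sqrt d .$$

In particular, $\rho\sum_pc'_p\le10$. Fix $f\in F$ and let $B'=\sum_pc'_py_p$.

Suppose that $B'\ge11$. For $A=\{p:f(p)>t\}$, the number $x$ of Lemma 4.2 is at least $x'=\rho\sum_{p\in A}c'_p|v_p|^2$, and $x'\le10$. So $R_r$ meets $A$ with probability at least $x'/11$. Integrating over $t$, and using $f(p)\ge y_p$ and (2),

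$$\mathbb E\,happ(R_r,f)\ge\frac\rho{11}\sum_pc'_p|v_p|^2y_p\ge\frac\rho{11}(B'-\varepsilon)\ge(1-\varepsilon)\rho .$$

Suppose instead that $B'<11$. Write $\ell(p)=\langle b,v_p\rangle$. Then $B=\langle u,b\rangle+B'$. Also $|b|^2=\sum_pc_p\ell(p)^2\le d+1$ and $\langle b,v_{p^*}\rangle\le1$. By (5),

$$1+\frac B\lambda\le1+\frac{\sqrt{d+1}+1}2+11=\frac{\sqrt{d+1}+25}2 .$$

Thus $\rho(1+B/\lambda)\le(\sqrt d-25)(\sqrt{d+1}+25)/d\le1$, and Lemma 4.3 applies.

The case distinction and the ordering do not depend on $r$ or $f$. For linear utilities, the value of a 1-lottery is the smallest coordinate of its mean. One linear program therefore decides the case and supplies the lottery for Case 1. The running time then follows from Lemma 4.1. ∎

### 4.4 The End of the Plateau

So far we have used only that scores are non-negative. The next bound also uses that coordinates and weights are non-negative, which gives control of a third moment.

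**Theorem 4.2.** For linear utilities and all sufficiently large $d$, every database has an $O(d)$-lottery of value at least $2.1/\sqrt d$.

*Proof.* Let $\alpha=2.2/\sqrt d$. The selected set is the union of three parts.

1. For each $j$, select a point with $p^j=1$.

2. Let $\hat p$ be $p$ with its coordinates rounded down to multiples of $0.01$, as in the additive reduction of [17]. The *patterns* of $p$ are the tuples $(i,j,\hat p^i,\hat p^j)$ with $i<j$. While some point has at least $d/10^5$ patterns that no selected point has, select it. There are $O(d^2)$ possible patterns, so this selects $O(d)$ points.

3. Let $\phi(p)=(p,1)$. For a distribution $\mu$ on $D$, let $\Sigma_j=\mathbb E_{q\sim\mu}[q^j\phi(q)\phi(q)^{\mathsf T}]$, viewed as an operator on the span of $\{\phi(q):q\in D,\ q^j>0\}$. Choose $\mu$ to maximize $\sum_j\log\det\Sigma_j$, and select $t=4000d$ independent samples from $\mu$.

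Fix a linear utility $f(q)=\mathbf w\cdot q$ and a point $p$ with $f(p)=1$. Put $\pi_j=w^jp^j$, so that $\sum_j\pi_j=1$. If some $w^j\ge\alpha$, part 1 gives happiness at least $\alpha$. So assume that all $w^j<\alpha$, and let $J=\{j:\pi_j\ge0.51\alpha\}$.

If $|J|\ge\sqrt d/100$, then $p$ has at least $d/10^5$ patterns with $i,j\in J$. One of them belongs to a selected point $q$, and $f(q)\ge\pi_i+\pi_j-0.02\alpha\ge\alpha$.

Otherwise $\sum_{j\in J}\pi_j\le0.022$, and so

$$\Big(\sum_j\sqrt{\pi_j}\Big)^2\ge\frac{0.978^2}{0.51\alpha}\ge0.85\sqrt d .$$

For $p^j>0$, let $a_j=p^j\phi(p)^{\mathsf T}\Sigma_j^{-1}\phi(p)$. The sums below run over these $j$. As in Lemma 4.1, optimality of $\mu$ gives $\sum_ja_j\le d(d+1)$. For every affine function $g$, Cauchy–Schwarz gives $\mathbb E_\mu[q^jg(q)^2]\ge p^jg(p)^2/a_j$. Take $g=f-3\alpha/4$, multiply by $w^j$ and sum:

$$\mathbb E_\mu[fg^2]\ge g(p)^2\sum_j\frac{\pi_j}{a_j}\ge g(p)^2\,\frac{\big(\sum_j\sqrt{\pi_j}\big)^2}{d(d+1)}\ge(0.85-o(1))\,d^{-3/2}.$$

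The function $x(x-3\alpha/4)^2$ is at most $\alpha^3/16<0.67d^{-3/2}$ on $[0,\alpha]$, and at most $x$ on $[\alpha,1]$. Hence $\mathbb E_\mu[f\,\mathbf 1_{f>\alpha}]\ge0.1d^{-3/2}$.

If $\Pr_\mu[f>\alpha]\ge4/t$, part 3 gives expected happiness at least $(1-e^{-4})\alpha>2.1/\sqrt d$. Otherwise, the outcomes in which exactly one sample exceeds $\alpha$ contribute at least

$$t\,(1-4/t)^{t-1}\cdot0.1d^{-3/2}\ge400e^{-5}/\sqrt d>2.1/\sqrt d.\qquad∎$$

### 4.5 Comparison with Fixed Sets

**Theorem 4.3.** For linear utilities, the minimum happiness that a fixed set of $r$ points can guarantee on every database is 0 for $r<d$. It is $(2+o(1))/\sqrt d$ when $r/d\to\infty$ and $r=o(d^{3/2})$.

*Proof.* The first claim is the Example. For the upper bound in the second, use the construction of Lemma 3.1 with $j=2$ and a prime $Q=(1-o(1))\sqrt d$. Any set of fewer than $Q^3$ points leaves some user with at most $2/Q$.

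For the lower bound, take a 0-frame for $L_1$. By [4], for every $\kappa>1$ there are weights $c'_p\ge0$, supported on a set $R$ of at most $\lceil\kappa(d+1)\rceil$ points, such that

$$I\preceq\sum_pc'_pv_pv_p^{\mathsf T}\preceq K^2I,\qquad K=\frac{\sqrt\kappa+1}{\sqrt\kappa-1}.$$

The upper inequality, applied to the constant function, gives $\sum_pc'_p\le K^2(d+1)$. Let $h=happ(R,f)$. The lower inequality and (2), applied to $f-h/2$, give

$$(1-h/2)^2\le\sum_pc'_p\,(f(p)-h/2)^2\le(h/2)^2K^2(d+1).$$

Thus $h\ge2/(1+K\sqrt{d+1})$. Take $\kappa=r/(d+1)\to\infty$. ∎

## 5 Approximation Algorithms and Hardness

### 5.1 The Greedy Algorithm for ARMS

Algorithm 1 of [17], which we call Greedy, starts from the empty set and repeatedly adds the point that increases $ahr$ the most. Its approximation ratio alone would give only a $1-1/e$ fraction of our bound. Asymptotically, it loses nothing.

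**Theorem 5.1.** For every distribution $\Theta$ on a family of utilities of rank at most $d$, the first $r$ points chosen by Greedy satisfy

$$ahr(R)\ge\big(1-O(d^{-1/10})\big)\min\{r/d,\ 2/\sqrt d\}.$$

*Proof.* Let $d'=d+1$, $\alpha=2/(\sqrt{d'}+1)$ and $\theta=d^{-1/10}$. We may assume that $d$ is large. Let $\mu$ be the distribution on $D$ proportional to the weights of a 0-frame for $L_1$. For $t\ge0$, applying (2) to $f-t/2$ gives

$$\mathbb E_\mu[f(f-t)]\ge(1-t/2)^2/d'-t^2/4.$$

The right side is concave in $t$, equals $1/d'$ at 0, and vanishes at $\alpha$. Therefore

$$\mathbb E_\mu[f\,(f-t)_+]\ge(1-t/\alpha)/d'\qquad\text{for all }t\ge0. \tag{6}$$

Let $t_i(f)$ be the happiness of $f$ after $i$ steps. Put $h_i=\mathbb E_\Theta\,t_i$ and $\Delta_i=h_i-h_{i-1}$. The gains $\Delta_i$ are non-increasing, and the greedy choice gives

$$\Delta_{i+1}\ge\mathbb E_\Theta\mathbb E_\mu(f-t_i)_+. \tag{7}$$

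Since $h_r$ is non-decreasing and $\alpha d'=2\sqrt d-O(1)$, it suffices to prove $h_r\ge(1-6\theta)r/d'$ for $r\le\alpha d'$. We may assume that $h_r\le r/d'$, so that $h_r\le\alpha\le2\theta^5$.

If $r\le\theta\alpha d'$, then (6) and (7) give $\Delta_r\ge(1-h_{r-1}/\alpha)/d'\ge(1-\theta)/d'$. We are done because $h_r\ge r\Delta_r$.

Otherwise let $i=\lceil\theta r\rceil$, so that $i\le2\theta r<r$. Call $f$ *low* if $t_r(f)\le\theta^4$. By Markov's inequality, $f$ is low with probability at least $1-2\theta$. For low $f$ and $x\in[0,1]$,

$$x\,(x-t_i)_+\le\theta^2(x-t_i)_++\frac{(x-t_r)_+}{1-\theta^2}.$$

The first term covers $x\le\theta^2$, and the second covers $x>\theta^2$. Put $x=f(p)$ and integrate over $p\sim\mu$ and over the low utilities. By (6) and (7),

$$\frac{1-2\theta-h_i/\alpha}{d'}\le\theta^2\Delta_{i+1}+\frac{\Delta_r}{1-\theta^2}.$$

Here $\theta^2\Delta_{i+1}\le\theta^2h_i/i\le\theta/d'$, so $\Delta_r\ge(1-4\theta-h_i/\alpha)/d'$. Using $r-i\le\alpha d'$,

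$$h_r\ge h_i+(r-i)\Delta_r\ge(r-i)(1-4\theta)/d'\ge(1-6\theta)\,r/d'.\qquad∎$$

### 5.2 Approximating the Best Lottery for k-RMS

We now turn to individual instances with rational coordinates and $k,r\le n$. The *$k$-value* of an $r$-lottery is $\inf_{\mathbf w}\mathbb E\,khapp(R,\mathbf w)$. Let OPT be the largest $k$-value. It is at least the optimal $k$-happiness of a fixed set. Algorithms output a lottery as a list of sets with their probabilities.

**Theorem 5.2.** For every fixed $k$, with $d$ part of the input, an $r$-lottery of $k$-value at least $(1-1/e)\,\mathrm{OPT}$ can be computed in deterministic polynomial time. For $k=1$, the same lottery also has value at least $(1-O(d^{-1/10}))\min\{r/d,2/\sqrt d\}$.

*Proof.* Users whose $k$-th score is 0 are always fully happy. We ignore them and assume that some other user exists.

A *type* is a pair $\tau=(T,p)$ with $p\in T\subseteq D$ and $|T|=k$. There are polynomially many types. Let $P$ be the polyhedron of all $\xi=(\theta_\tau,z_\tau)_\tau$ with $\theta_\tau\ge0$, $\sum_\tau\theta_\tau=1$, $z_\tau\in\mathbb R^d_{\ge0}$ and

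$$z_\tau\cdot p=\theta_\tau,\qquad z_\tau\cdot q\ge\theta_\tau\ \ (q\in T),\qquad z_\tau\cdot q\le\theta_\tau\ \ (q\notin T).$$

Let $x_{\tau q}=\theta_\tau$ for $q\in T$, and $x_{\tau q}=z_\tau\cdot q$ otherwise. Define

$$\Phi_R(\xi)=\sum_\tau\max_{q\in R}x_{\tau q}.$$

This is the average $k$-happiness of $R$ when the user $z_\tau/\theta_\tau$ has probability $\theta_\tau$. Types with $\theta_\tau=0$ contribute 0. Conversely, every single user is represented by a point of $P$, after her $k$-th score is scaled to 1.

Let $G$ be the infimum over $\xi\in P$ of the value that Greedy attains on $\Phi_\cdot(\xi)$. For each $\xi$, this set function is monotone and submodular, and its maximum over $r$-point sets is at least OPT. By [20],

$$G\ge\big(1-(1-1/r)^r\big)\mathrm{OPT}\ge\Big(1-\frac1e+\frac1{8r}\Big)\mathrm{OPT}.$$

Also $\mathrm{OPT}\ge1/n$, as a uniformly random point shows.

For rational $t$, consider the system $\xi\in P$ and $\Phi_R(\xi)\le t$ for all $|R|\le r$. It is a finite system of linear inequalities, each of polynomial encoding length. Run the ellipsoid method [10] on it. At a query outside $P$, return a violated constraint of $P$. At a query $\xi\in P$, run Greedy to obtain $R$. If $\Phi_R(\xi)>t$, return the violated inequality given by the maximizing points. Otherwise stop, having learned that $t\ge G$.

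If the method never stops in this way, it ends in polynomial time with an infeasible subsystem. That subsystem gives a polynomial family $\mathcal R$ with $\max_{R\in\mathcal R}\Phi_R>t$ throughout $P$. Binary search on $[0,1]$ produces such a family for some $t\ge G-1/(8rnd^2)$.

Finally, solve the linear program

$$\min\ t'\quad\text{subject to}\quad\xi\in P,\qquad s_{R\tau}\ge x_{\tau q}\ \ (q\in R\in\mathcal R),\qquad\sum_\tau s_{R\tau}\le t'\ \ (R\in\mathcal R).$$

Its optimum is at least $t$. The optimal dual multipliers of the last constraints form a distribution on $\mathcal R$ with $\mathbb E\,\Phi_R(\xi)\ge t$ for all $\xi\in P$. This lottery has $k$-value at least $t\ge(1-1/e)\mathrm{OPT}$. For $k=1$, Theorem 5.1 also bounds $G$ from below, which gives the second claim. ∎

### 5.3 NP-Hardness of Any Better Ratio

We modify the set cover reduction of [17]. Shrinking the set points and adding one balanced point ensures that users with many positive weights do not determine the optimum.

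**Theorem 5.3.** For every fixed $k$ and $\delta>0$, with $d$ part of the input, it is NP-hard to compute an $r$-lottery of $k$-value at least $(1-1/e+\delta)\,\mathrm{OPT}$.

*Proof.* Fix a small rational $\varepsilon>0$. Given a set system and an integer $s$, it is NP-hard to distinguish the following two cases [9]:

* some $s$ sets cover the universe;
* every $s$ sets cover at most a $1-1/e+\varepsilon$ fraction of it.

We may assume $s\ge1/\varepsilon$, since smaller $s$ can be handled by enumeration. By duplicating all elements equally, we may assume that the universe has size $d\ge(s+1)/\varepsilon^2$.

Let $r=s+1$. The database contains $k$ copies of each axis point $e_j$, of the point $\varepsilon\mathbf 1_S$ for each set $S$, and of the point $\varepsilon^2\mathbf 1$. Because of the copies, $k$-happiness equals happiness.

In the first case, select the $s$ points of a cover together with $\varepsilon^2\mathbf 1$. A user whose best point is $e_j$ scores at least $\varepsilon w^j$ on a set containing $j$. Any other user has best score at most $\varepsilon\|\mathbf w\|_1$, and she scores $\varepsilon^2\|\mathbf w\|_1$ on the balanced point. Hence $\mathrm{OPT}\ge\varepsilon$.

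In the second case, $s+1$ sets cover at most a $(1+1/s)(1-1/e+\varepsilon)$ fraction of the universe. So the average happiness of the users $e_1,\dots,e_d$ with any $r$ points is at most

$$\frac rd+\varepsilon(1+1/s)(1-1/e+\varepsilon)+\varepsilon^2\le\varepsilon\big(1-1/e+O(\varepsilon)\big).$$

For $\varepsilon$ small in terms of $\delta$, evaluating the returned lottery on these $d$ users distinguishes the two cases. ∎

## 6 Conclusion and Future Work

In the worst case, each of the first $2\sqrt d-O(1)$ selected points is worth exactly $1/d$ in average happiness. Further points add only a lower-order amount until their number is of order $d$. A single random ranking gives the $r/d$ guarantee to every user in expectation. For fixed $k$, allowing lotteries also changes the approximability of $k$-RMS happiness from no finite factor to exactly $1-1/e$.

We have not optimized the constant 50, and we have not evaluated the ranking experimentally. The leading constant of $H(r,d)$ for $r=\Omega(d)$ remains open. For $r/d\to\infty$ and $r=o(d^{3/2})$, Theorem 4.2 and Lemma 3.1 place $\sqrt d\,H(r,d)$ between $2.1$ and $3+o(1)$. It is also open whether the best lottery has a constant-factor approximation when $k$ is part of the input.
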